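\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sP}{{\mathcal P}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\R}{{\mathbb R}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The least favorable noise in three inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A square-integrable random variable $X$ is to be predicted from $X+Y$, where the noise $Y$ is independent of $X$ and has variance at most $\ep$. Ernst, Kagan and Rogers used Lagrangian duality to show that a noise satisfying three conditions makes the prediction error as large as possible. We prove their theorem with one line of three inequalities, one for each condition. The proof applies to arbitrary laws, with or without densities. Separately, we show that the bound it gives is sharp, and that the conditions are necessary when $X$ has a density.
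\end{abstract}
{\bf Keywords}: Least favorable noise, mean square prediction, minimax estimation, infinitely divisible distributions.\\\\
{\bf MSC 2020 Subject Codes}: Primary: 60E15, 62C20. Secondary: 60E07.

\section{Introduction.}
Let $X$ be a square-integrable random variable, of which we see only the corrupted version $X+Y$, the noise $Y$ being independent of $X$. The best prediction of $X$ then has mean square error
\begin{equation}
M(Y)\equiv E\{X-E[X|X+Y]\}^2=EX^2-E\bigl(E[X|X+Y]^2\bigr).
\label{err}
\end{equation}
Fix $\ep>0$. Adding a constant to $Y$ does not change $M(Y)$, so the search for the worst noise of variance at most $\ep$ is the problem
\begin{equation}
V\equiv\sup_{Y\in\sP}M(Y),
\label{problem}
\end{equation}
where $\sP$ is the set of laws on $\R$ with mean zero and second moment at most $\ep$. We write $Y\in\sP$ to mean that $Y$ is independent of $X$ and has such a law, and we call $Y$ {\em optimal} if it attains \eqref{problem}.

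The main theorem of Ernst, Kagan and Rogers \cite[Theorem 1]{EKR} gives three conditions which together imply that a noise is optimal. To prove it, they express the objective variationally in terms of densities, form a Lagrangian with a slack variable, relax the constraints, interchange an infimum and a supremum, and rearrange the resulting integrals. They then retrace these steps at the candidate solution. This suggests three questions:
\begin{description}
\item[Question 1:] Can the theorem be proved directly?
\item[Question 2:] Does a direct proof still give the explicit solutions?
\item[Question 3:] Must an optimal noise satisfy the conditions?
\end{description}
Question 1 is our main concern, and the answer is `Yes': the whole proof is display \eqref{chain} of Section \ref{S1}. In Section \ref{S2} we answer `Yes' to Question 2, recovering the solution for infinitely divisible $X$ together with its uniqueness. The answer to Question 3 is `Yes' if $X$ has a density. This is shown in Section \ref{S3}, where we also prove the equality of primal and dual values which was anticipated in \cite{EKR}. Section \ref{S4} contains a discrete example. Nothing after Section \ref{S1} is needed for the main theorem.

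We end this introduction with the earlier work on which we draw. To certify a least favorable law by bounding the risk of its own Bayes estimator is a classical device of decision theory; see \cite[Section 5.1]{LC}, and \cite{FDZP} for an application to additive noise. To bound an expectation under moment constraints by a polynomial majorant is the method of Chebyshev-type inequalities; see \cite{Isii}. Our proof consists in recognizing that the hypotheses of \cite{EKR} are exactly what these two devices require. The closest argument known to us is that of Akyol, Rose and Ba\c{s}ar \cite[Lemma 1 and Section VII.A]{ARB}, who observe that a noise is least favorable if it uses the full variance and makes the best predictor {\em linear}. Theorem \ref{thm1} allows any predictor. Huang \cite{Huang} has shown that an optimal noise always exists, and that it has variance $\ep$ unless $X$ is constant.

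\section{Certifying a solution.}\label{S1}
Suppose that we predict $X$ by $\lambda(X+Y)$, where $\lambda:\R\to\R$ is a Borel function. If the noise takes the value $y$, we incur the {\em risk}
\begin{equation}
R_\lambda(y)\equiv E\{X-\lambda(X+y)\}^2 .
\label{risk}
\end{equation}
Let $\sD$ be the set of $(\alpha,\beta,\gamma,\lambda)$ with $\alpha,\beta\in\R$, $\gamma\geq0$ and
\begin{equation}
R_\lambda(y)\leq Q(y)\equiv\alpha+\beta y+\gamma y^2\qquad\forall y\in\R.
\label{major}
\end{equation}

\begin{theorem}[Ernst, Kagan and Rogers]\label{thm1}
Let $Y_*\in\sP$ and $(\alpha,\beta,\gamma,\lambda)\in\sD$ be such that
\begin{enumerate}
\item[\rm(i)] $\lambda(X+Y_*)=E[X|X+Y_*]$ a.s.;
\item[\rm(ii)] $R_\lambda(Y_*)=Q(Y_*)$ a.s.;
\item[\rm(iii)] $\gamma(\ep-EY_*^2)=0$.
\end{enumerate}
Then $Y_*$ is optimal, and $V=\alpha+\gamma\ep$.
\end{theorem}

\noindent{\sc Proof.} For every $Y\in\sP$,
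\begin{equation}
M(Y)\leq E\{X-\lambda(X+Y)\}^2=ER_\lambda(Y)\leq EQ(Y)\leq\alpha+\gamma\ep .
\label{chain}
\end{equation}
The steps hold, in order, because conditional expectation minimizes mean square error, because $X$ and $Y$ are independent, by \eqref{major}, and because $EQ(Y)=\alpha+\gamma EY^2$. When $Y=Y_*$, the three inequalities are equalities by (i), (ii) and (iii) respectively.
\hfill$\square$

\bigskip
To read off the statement in \cite{EKR}, let $X$ and $Y_*$ have densities $f$ and $g_*$. Then
\[
R_\lambda(y)=\int f(s-y)\,(s-y-\lambda(s))^2\,ds,\qquad
E[X|X+Y_*=s]=\frac{\int xf(x)g_*(s-x)\,dx}{(f*g_*)(s)} .
\]
Thus $\sD$ is their dual-feasible set. Their requirement that $\lambda$ be the ratio above gives (i), and their two complementary slackness conditions, $(Q-R_\lambda)g_*\equiv0$ and $\gamma(\ep-\int y^2g_*(y)\,dy)=0$, give (ii) and (iii). By \eqref{err}, maximizing $M$ is the same as minimizing their objective $E(E[X|X+Y]^2)$.

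The proof also identifies the cases of equality. The amounts lost in the three inequalities of \eqref{chain} are
\[
E\{\lambda(X+Y)-E[X|X+Y]\}^2,\qquad E(Q-R_\lambda)(Y),\qquad \gamma(\ep-EY^2),
\]
so that for any $Y\in\sP$ and any element of $\sD$,
\begin{equation}
M(Y)=\alpha+\gamma\ep\quad\Longleftrightarrow\quad Y\hbox{ satisfies (i)--(iii)}.
\label{iff}
\end{equation}
In particular, an element of $\sD$ which certifies one optimal noise certifies all of them.

\section{The infinitely divisible case.}\label{S2}
The risk of a linear predictor is itself a quadratic, so that \eqref{major} and (ii) hold with $Q=R_\lambda$. This leads to \cite[Proposition 1]{EKR}; see also \cite[Section VII.A]{ARB}. We check (i) by the characteristic function calculation found in \cite[Theorem 2]{AVR}, which gives uniqueness at the same time.

\begin{proposition}\label{prop1}
Let $Z$ be a L\'evy process with $EZ_1=0$ and $EZ_1^2=1$, and let $X\sim Z_t$, where $t>0$. Then $V=t\ep/(t+\ep)$, and $Y\in\sP$ is optimal if and only if $Y\sim Z_\ep$.
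\end{proposition}

\noindent{\sc Proof.} Take $b=t/(t+\ep)$, $\lambda(s)=bs$ and $Q(y)=R_\lambda(y)=(1-b)^2t+b^2y^2$, so that $\alpha+\gamma\ep=t\ep/(t+\ep)$. Write $Ee^{iuZ_r}=e^{r\psi(u)}$; the exponent $\psi$ is $C^1$ because $Z_1$ is integrable. If $Y\in\sP$ has characteristic function $\phi$, independence gives
\[
iE\bigl[\{X-b(X+Y)\}e^{iu(X+Y)}\bigr]=b\,e^{t\psi(u)}\{\ep\psi'(u)\phi(u)-\phi'(u)\}.
\]
By uniqueness of Fourier transforms, (i) holds if and only if this vanishes for all $u$, that is, if and only if $\phi=e^{\ep\psi}$. In that case $EY^2=\ep$, so (iii) holds too. Now apply Theorem \ref{thm1} and \eqref{iff}.
\hfill$\square$

\section{Are the conditions necessary?}\label{S3}
By \eqref{iff}, this is the question of whether some element of $\sD$ has $\alpha+\gamma\ep=V$. We shall use two standard results.
\begin{enumerate}
\item (Sion's minimax theorem \cite{Sion}.) Let $K$ and $C$ be convex subsets of Hausdorff topological vector spaces, with $K$ compact. If $F:K\times C\to\R$ is concave and continuous in its first argument, and convex and continuous in its second, then $\sup_K\inf_CF=\inf_C\sup_KF$.
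\item (The Banach--Saks theorem \cite{RN}.) A bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm.
\end{enumerate}
The supporting-plane step below is the usual one for moment problems; compare \cite{Isii}.

\begin{theorem}\label{thm2}
For every square-integrable $X$,
\begin{equation}
V=\inf_{\sD}\,(\alpha+\gamma\ep).
\label{nogap}
\end{equation}
If $X$ has a density, the infimum is attained. For any element of $\sD$ attaining it, $Y\in\sP$ is optimal if and only if it satisfies {\rm(i)--(iii)}.
\end{theorem}

\noindent{\sc Proof.} The convex set $\sP$ is weakly compact, since the bound on second moments gives tightness and uniform integrability, and passes to weak limits. Let $C_b$ be the space of bounded continuous functions with the supremum norm. If $\lambda\in C_b$, then $R_\lambda\in C_b$ by dominated convergence. Hence $ER_\lambda(Y)$ is affine and weakly continuous in the law of $Y$; it is also convex and continuous in $\lambda$. As $C_b$ is dense in $L^2$ of the law of $X+Y$, we have $M(Y)=\inf_{\lambda\in C_b}ER_\lambda(Y)$, and Sion's theorem yields
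\begin{equation}
V=\inf_{\lambda\in C_b}\,\sup_{Y\in\sP}ER_\lambda(Y).
\label{minimax}
\end{equation}
Fix $\lambda\in C_b$. For $v\geq m^2$, let $h(m,v)$ be the supremum of $ER_\lambda(Y)$ subject to $EY=m$ and $EY^2\leq v$. The function $h$ is bounded, nondecreasing in $v$, and concave, as we see by mixing laws. It therefore has a supporting plane at the interior point $(0,\ep)$, with slopes $\beta\in\R$ and $\gamma\geq0$. Considering the point mass at $y$, we find that
\[
R_\lambda(y)\leq h(y,y^2)\leq h(0,\ep)+\beta y+\gamma(y^2-\ep)\qquad\forall y.
\]
This is an element of $\sD$ with $\alpha+\gamma\ep=h(0,\ep)=\sup_{Y\in\sP}ER_\lambda(Y)$. So \eqref{nogap} follows from \eqref{minimax} and \eqref{chain}.

Now let $X$ have a density, and let $(\alpha_n,\beta_n,\gamma_n,\lambda_n)\in\sD$ be a minimizing sequence for \eqref{nogap}. The associated quadratics are nonnegative, so $\alpha_n\geq0$ and $\beta_n^2\leq4\alpha_n\gamma_n$, and the three scalar sequences are bounded. Let $N$ be standard normal and independent of $X$, and let $\rho$ be the law of $X+N$. By \eqref{major},
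\[
E\{X-\lambda_n(X+N)\}^2\leq\alpha_n+\gamma_n,
\]
so our sequence is bounded in $\R^3\times L^2(\rho)$. Since $\sD$ is convex, the arithmetic means of any subsequence again form a minimizing sequence. By the Banach--Saks theorem, we may thus assume convergence in norm to some $(\alpha,\beta,\gamma,\lambda)$, with $\lambda$ Borel, $\gamma\geq0$ and $\alpha+\gamma\ep=V$. Along a further subsequence $\lambda_n\to\lambda$ $\rho$-a.e., hence Lebesgue-a.e., because $\rho$ has a positive density. For each $y$ the variable $X+y$ has a density, so Fatou's lemma gives
\[
R_\lambda(y)\leq\liminf_nR_{\lambda_n}(y)\leq\alpha+\beta y+\gamma y^2 .
\]
The limit therefore lies in $\sD$ and attains \eqref{nogap}. The last assertion is \eqref{iff}.
\hfill$\square$

\bigskip
The value $V$ is unchanged if, as in \cite[Section 2]{EKR}, we admit only noises with densities. Indeed, given $Y\in\sP$ and $0<\delta<1$, put $Y'=IY+\sqrt{\delta\ep}\,N$, where $I\sim B(1,1-\delta)$, $N$ is standard normal, and $X,Y,I,N$ are independent. Then $Y'\in\sP$ has a density, and conditioning on $(I,N)$ shows that $M(Y')\geq(1-\delta)M(Y)$. Thus \eqref{nogap} says that the primal-dual inequality of \cite{EKR} is an equality. We make no general claim about attainment in \eqref{nogap} when $X$ has no density.

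\section{An example.}\label{S4}
Let $X\sim B(1,\frac12)$ and $\ep\leq\frac14$. This is a case of \cite[Section 5.1]{EKR}, where dual feasibility is checked at the integers. Theorem \ref{thm1} lets us treat all real-valued noises at once. For the predictor $\lambda(s)=\min\{\max\{s,0\},1\}$ we have
\[
R_\lambda(y)=\tfrac12\lambda(y)^2+\tfrac12\{1-\lambda(1+y)\}^2=\tfrac12\min\{y^2,1\},
\]
so \eqref{major} holds with $Q(y)=y^2/2$. Choose $p\in(0,1)$ with $p(1-p)=\ep$, and let $Y_*+p\sim B(1,p)$. Since $|Y_*|\leq1$ and $EY_*^2=\ep$, conditions (ii) and (iii) hold. The observation $X+Y_*$ takes the values $-p$, $1-p$ and $2-p$, at which the conditional means of $X$ are $0$, $1-p$ and $1$. These are the values of $\lambda$, which is (i). Hence $Y_*$ is optimal and $V=\ep/2$.

\end{document}
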